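# Two-Sided Error Sample-Based Testing of k-Modality under the Uniform Distribution: The Price of Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence is $k$-modal if it changes direction at most $k$ times. Ron and Rosin showed that testing this property from uniform samples with one-sided error takes $\Theta(\sqrt{kn/\epsilon})$ samples. We study two-sided error. For real-valued sequences of length $n$, with $1\le k\le n/8$ and $\epsilon<1/4$, we show that the sample complexity under the uniform distribution is
$$\sqrt n+(kn)^{1/3}+k^{1-\Theta(\sqrt\epsilon)}$$
up to $\mathrm{poly}(1/\epsilon)$ factors. The constants multiplying $\sqrt\epsilon$ in our upper and lower bounds differ. The last term is caused by ties. It disappears if all values are distinct, and it is the only term if there are three values. In contrast, $\sqrt k\cdot\mathrm{poly}(1/\epsilon)$ samples are known to suffice for two values. The exponent comes from the approximate degree of AND.

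## 1 Introduction

A real sequence $\sigma=\sigma_1,\dots,\sigma_n$ is *$k$-modal* if it can be cut at $k$ or fewer indices into pieces, each non-decreasing or non-increasing, where consecutive pieces share an endpoint. It is *$\epsilon$-far* from $k$-modal if more than $\epsilon n$ entries must be changed to make it $k$-modal. A *sample-based tester* receives pairs $(i,\sigma_i)$ for independent uniform $i\in[n]$. It must accept $k$-modal sequences and reject $\epsilon$-far ones, each with probability at least $2/3$.

Ron and Rosin [16] considered testers that never reject a $k$-modal sequence. Such a tester has to see more than $k$ changes of direction, and they proved that this takes $\Theta(\sqrt{kn/\epsilon})$ samples when $k\le\epsilon n$ and $\epsilon<1/4$. A tester with two-sided error may instead estimate the number of changes of direction without seeing most of them. For binary sequences this works very well. There $k$-modality essentially means being a union of $k/2$ intervals, which can be tested with $\sqrt k\cdot\mathrm{poly}(1/\epsilon)$ samples [1, 12].

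In a binary sequence, however, every change of value after the first is a change of direction. With three values, a plateau may be a valley, as in $2,1,1,1,2$, or a step, as in $2,1,1,1,0$. This leads to the following question.

> How many uniform samples are needed to test $k$-modality with two-sided error, and does it matter whether the sequence has ties?

### 1.1 Our results

Throughout, $k\ge1$, $0<\epsilon<1/4$, the distribution is uniform, and two-sided error is allowed. All constants and the degrees of all $\mathrm{poly}(\cdot)$ terms are absolute.

▶ **Theorem 1.1.** *There is a constant $c>0$ such that $k$-modality can be tested with*
$$\mathrm{poly}(1/\epsilon)\cdot\left(\sqrt n+(kn)^{1/3}+k^{1-c\sqrt\epsilon}\right)$$
*samples.*

Each of the three terms is necessary, up to the value of $c$.

▶ **Theorem 1.2.** *There is a constant $C$ such that for $k\le n/8$, testing $k$-modality requires*

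1. *$\Omega(\sqrt n+(kn)^{1/3})$ samples, even if the entries are promised to be distinct;*
2. *at least $\epsilon^{C}k^{1-C\sqrt\epsilon}$ samples, even if the entries are promised to lie in $\{0,1,2\}$.*

Each lower bound is also matched under its own promise.

▶ **Theorem 1.3.** *There is a constant $c>0$ such that $k$-modality can be tested with*

1. *$\mathrm{poly}(1/\epsilon)\cdot(\sqrt n+(kn)^{1/3})$ samples, if the entries are promised to be distinct;*
2. *$\mathrm{poly}(r/\epsilon)\cdot k^{1-c\sqrt\epsilon}$ samples, if they are promised to take at most $r$ values.*

For fixed $\epsilon$ and $k\le\sqrt n$, the complexity is therefore $\Theta(\sqrt n)$, as for monotonicity. The factor $\sqrt k$ paid by one-sided error testers vanishes. For a small fixed $\epsilon$ and $k=n/8$, the complexity is $\Theta(\sqrt n)$ for two values, $\Theta(n^{2/3})$ for distinct values, and $n^{1-\Theta(\sqrt\epsilon)}$ for three values or for arbitrary sequences. In particular, no bound of the form $f(\epsilon)\cdot k^{0.99}$ holds for ternary sequences.

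### 1.2 Techniques

**The lower bounds.** For $x\in\{0,1\}^q$, the number of valleys in $2,1,x_1,1,x_2,\dots,1,x_q,1,2$ is the number of zeros of $x$ plus $\mathrm{AND}(x)$. Since AND has approximate degree $\Omega(\sqrt q)$, a tester cannot estimate the average number of valleys in many such gadgets unless some gadget receives $\Omega(\sqrt q)$ samples. We can afford $q=\Theta(1/\epsilon)$. The bound $(kn)^{1/3}$ has a different source. If the direction of each monotone piece is random, then a flipped adjacent pair looks innocent until a third sample lands in the same piece.

**The upper bound.** We view $\sigma$ at all dyadic resolutions. Let $T_\ell$ be the number of changes of direction that remain when one entry is kept from each interval of length $2^\ell$. Our main structural claim is that deleting $O\big(\sum_\ell2^\ell\max\{T_\ell-k,0\}\big)$ entries makes $\sigma$ $k$-modal. At fine resolutions we only need to notice that $T_\ell$ is much larger than $k$, and triples suffice for this.

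At coarse resolutions, where $N=k\cdot\mathrm{poly}(1/\epsilon)$ entries remain, we need an accurate estimate. Using Chebyshev polynomials, we approximate $T_\ell$ by a sum of local functions of $D=O(1/\sqrt\epsilon)$ entries each. Such a sum can be estimated from about $N^{1-1/D}$ samples. Bounding the approximation error separately at each resolution would lose a factor of $\sqrt{\log(1/\epsilon)}$ in $D$. We avoid this by showing that when a long plateau causes error at many resolutions, it is being split repeatedly, and the splits create enough changes of direction to pay for the error.

### 1.3 Related results

The closest work is [16]. We know of no earlier two-sided error bound for real-valued $k$-modality under the uniform distribution beyond those inherited from [16], from monotonicity and from the binary case. The $\Omega(\sqrt n)$ bound for monotonicity appears in [10], and the dependence on the number of values was studied in [14]. For unions of $k$ intervals, the complexity is $\Theta(\sqrt k)$ for small fixed $\epsilon$ [1, 12]. Hanneke and Yang [11] extended this to $k$-piecewise constant functions over any range. By Theorem 1.2, counting changes of direction is thus much harder than counting changes of value. An $\Omega(k/\log k)$ bound for unions of intervals holds when the distribution is unknown [4]. The related property of $k$-monotonicity was studied with queries in [6], and with samples in high dimension in [3].

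Several of our tools are borrowed. Dyadic decompositions are standard in query-based testing of sequences [2, 8]. Simulating local tests by samples appears in [9, 10]. Moment matching and Chebyshev approximation are familiar from support-size estimation [15, 17], and the indistinguishable distributions that we use come from [5, 13]. Keeping one random entry per interval was used for bounded-range pattern freeness in [7].

### 1.4 Organization

Sections 2 and 3 contain preliminaries. Theorem 1.1 is proved in Section 4, and Theorem 1.3 in Section 5. Appendix A states two known facts, and Appendix B proves the lower bounds.

## 2 Preliminaries: distances, levels and samples

We write $\sigma_{|S}$ for the subsequence indexed by $S$, and $x_+=\max\{x,0\}$. Let $\mathrm{Del}_k(\sigma)$ be the least number of entries whose deletion leaves a $k$-modal sequence. It equals the least number of entries that must be changed [16, Observation 3.6].

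The *level-$\ell$ intervals* are $\{(i-1)2^\ell+1,\dots,i2^\ell\}$ for $1\le i\le N_\ell=\lfloor n/2^\ell\rfloor$.

▶ **Definition 2.1.** *A* hierarchy *is a chain $[n]=Q_0\supseteq Q_1\supseteq\cdots$ in which $Q_\ell$ consists of one representative from each level-$\ell$ interval. In a* random hierarchy, *each interval of positive level inherits the representative of one of its two halves, chosen uniformly and independently. We write $\tau^\ell=\sigma_{|Q_\ell}$.*

In a random hierarchy, the representatives at any one level are independent and uniform in their intervals.

A sample of *rate* $s$ contains each index $\mathrm{Poi}(s/n)$ times, independently. Our testers use several independent samples of this kind. Aborting when their total size exceeds 100 times the total rate adds at most $1/100$ to the error, so it suffices to bound the total rate.

A sample of rate $s$ hits each level-$\ell$ interval independently with probability $\rho=1-e^{-s2^\ell/n}$. Choose a uniform hit in each interval that has one, and imagine an unseen uniform index in each of the others. This gives a sequence distributed as $\tau^\ell$, whose entries are *revealed* with probability $\rho$, independently of each other and of their values. When $N_\ell\ge1$ we have $n/2^\ell\le2N_\ell$, and hence $1/\rho\le1+2N_\ell/s$.

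## 3 Definitions and observations for k-modality

The *signs* of a sequence $\tau$ are $\xi_i=\mathrm{sgn}(\tau_{i+1}-\tau_i)$. Let $T(\tau)$ be the number of sign changes in $\xi_1,\xi_2,\dots$, ignoring zeros. A *run* is a maximal block of equal consecutive entries. It is *turning* if it has two neighbors and they are both larger or both smaller than its value. Then $T(\tau)$ is the number of turning runs. We abbreviate $T(S)=T(\sigma_{|S})$ and $T_\ell=T(Q_\ell)$.

▶ **Observation 3.1.**

1. *$\tau$ is $k$-modal if and only if $T(\tau)\le k$.*
2. *Deleting an entry does not increase $T$, and decreases it by at most 2. Hence $\mathrm{Del}_k(\tau)\ge(T(\tau)-k)/2$.*
3. *Concatenating $t$ strings of signs preserves their sign changes and creates at most $t-1$ new ones.*

For the second item, a deletion either removes an end sign or merges two adjacent signs. A merge matters only if the two signs are opposite, and then it amounts to erasing one or both of them.

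A *gap* of $S\subseteq[n]$ is a maximal nonempty interval of $[n]\setminus S$.

▷ **Claim 3.2.** Suppose that the elements of $X$ lie in distinct gaps of $S$, and that $T(S\cup\{x\})>T(S)$ for each $x\in X$. Then $T(S\cup X)\ge T(S)+(|X|-2)/6$.

**Proof.** Drop the at most two elements of $X$ that precede or follow all of $S$. Inserting any remaining element replaces one sign of $\sigma_{|S}$ by two signs. These are opposite, since otherwise $T$ would not change.

Cut the signs of $\sigma_{|S}$ into $T(S)+1$ consecutive *phases*, whose nonzero signs are alternately all positive and all negative. Keep only the insertions in odd phases or only those in even phases, whichever are more numerous. In each phase of the other parity, mark a nonzero sign. Split the string at the marks, including each mark in both adjacent parts. The number of sign changes is additive over these parts, both before and after the insertions.

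Each part initially has at most two sign changes. If it receives $b\ge1$ insertions, then it gains at least one sign change, by the hypothesis and Observation 3.1. It also gains at least $b-2$, since each insertion contains a sign change of its own. It therefore gains at least $b/3$, and the claim follows by summing. ◁

## 4 The upper bound for general sequences

In this section we prove Theorem 1.1. Let $W$ be the least power of 4 that is at least $C_0/\epsilon$, where $C_0\ge10^6$ is a sufficiently large constant. Set
$$g=\log_2\sqrt W,\qquad D=18\sqrt W+4 .$$

### 4.1 Structural claims

We first relate the distance to the numbers $T_\ell$.

▷ **Claim 4.1.** For every hierarchy, $\mathrm{Del}_k(\sigma)\le56\sum_{\ell\ge0}2^\ell(T_\ell-k)_+$.

**Proof.** Going down the levels, we construct sets $S_\ell\subseteq Q_\ell$ with $T(S_\ell)\le k$, and a growing set $B$ of discarded indices. We maintain that each gap of $S_\ell$ is either contained in $B$ or disjoint from $B\cup Q_\ell$. We start at a level with $2^\ell>n$, where all three sets are empty.

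Given $S_{\ell+1}$, obtain $S_\ell$ by adding a maximal subset of $Q_\ell\setminus B$ subject to $T(S_\ell)\le k$. From each gap of $S_\ell$ that meets $Q_\ell\setminus B$, put one such element in a set $X$, and then add the entire gap to $B$. This restores the invariant. Each newly discarded gap is disjoint from $Q_{\ell+1}$, so it has fewer than $2^{\ell+2}$ indices.

Suppose that $X\ne\emptyset$. By maximality, $T(S_\ell\cup\{x\})>k$ for every $x\in X$. Hence $T_\ell\ge k+1$ and $T(S_\ell)\ge k-1$. Claim 3.2 gives $T_\ell\ge k-1+(|X|-2)/6$, so
$$|X|\le6(T_\ell-k)+8\le14(T_\ell-k).$$
Thus level $\ell$ discards at most $56\cdot2^\ell(T_\ell-k)_+$ indices. Since $Q_0=[n]$, at the end $[n]\setminus B=S_0$. ◁

We next approximate $T$ by local functions. For a run $R$, let $\omega(R)=\min\{1,(|R|/W)^2\}$. Let $H(\tau)$ be the number of turning runs longer than $W$.

▷ **Claim 4.2.** There is a function $P(\tau)=\sum_{i<N}f_i(\tau)$ on sequences of length $N$ with the following properties.

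1. $|f_i|\le W$.
2. $f_i$ is a linear combination of $\{0,1\}$-valued functions, each depending on at most $D$ of the entries $\tau_i,\dots,\tau_{i+W+1}$. The absolute values of the coefficients sum to at most $(3W)^{D/2}$.
3. $-H(\tau)-\frac18\sum_R\omega(R)\le P(\tau)-T(\tau)\le\frac18\sum_R\omega(R)$, where the sums are over all runs of $\tau$.

**Proof.** Let $\mathrm{Ch}_t$ be the Chebyshev polynomial of degree $t$. For $1\le L\le W$ define
$$\phi_L(u)=\frac{\mathrm{Ch}_{5\sqrt W}\big(1+2(1-u)/L\big)}{\mathrm{Ch}_{5\sqrt W}(1+2/L)}\cdot\left(\frac{1-\mathrm{Ch}_{\sqrt W}(1-2u/W)}{2u}\right)^4 .$$
By Fact A.1, this is a polynomial of degree at most $d=9\sqrt W$ with $\phi_L(0)=1$. The denominator of the first factor is at least $\frac12(1+2/\sqrt L)^{5\sqrt W}\ge\frac12\,3^{5\sqrt{W/L}}$. Since $3^{5x}\ge100x^4$ for $x\ge1$, we get
$$|\phi_L(u)|\le\frac1{50}\left(\frac LW\right)^2u^{-4}\qquad\text{for }1\le u\le L. \tag{1}$$

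For $i<j$, let $u_{ij}$ be the number of nonzero signs strictly between $\xi_i$ and $\xi_j$. Set
$$f_i=\sum_{i<j\le\min\{i+W,\,N-1\}}\mathbf 1[\xi_i\xi_j=-1]\cdot\phi_{j-i}(u_{ij}).$$
Item 1 follows from (1).

For Item 2, write $\phi_L(u)=\sum_{t\le d}a_t\binom ut$. As $u_{ij}<L=j-i$, only terms with $t<L$ matter. For these, $a_t$ is a $t$-th finite difference of values in $[-1,1]$, so $|a_t|\le2^t$. Also, $\binom{u_{ij}}t$ is a sum of at most $W^t$ products of $t$ indicators $\mathbf 1[\xi_v\ne0]$. Each resulting term of $f_i$ depends on at most $2d+4=D$ entries. The total absolute coefficient is at most $W\sum_{t\le d}(2W)^t\le(3W)^{D/2}$.

For Item 3, the terms with $u_{ij}=0$ sum to exactly $T(\tau)-H(\tau)$. In a nonzero term with $u_{ij}=u\ge1$, the entries $\tau_{i+1},\dots,\tau_j$ form $u+1$ complete runs, each of length at most $W$. By Cauchy–Schwarz, $((j-i)/W)^2\le(u+1)\sum\omega(R)$, where the sum is over these runs. For a given $u$, each run occurs in at most $u+1$ terms. By (1), the absolute values of all terms with $u\ge1$ sum to at most
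$$\frac1{50}\sum_{u\ge1}\frac{(u+1)^2}{u^4}\sum_R\omega(R)\le\frac18\sum_R\omega(R).\qquad◁$$

Write $P_\ell=P(\tau^\ell)$. The next claim bounds the error over $g$ consecutive levels at once.

▷ **Claim 4.3.** Fix a hierarchy and a level $m$. There are numbers $e_\ell\ge0$, for the levels $m-g<\ell\le m$, such that $\sum_\ell2^\ell e_\ell\le30n/W$ and
$$-\tfrac58(T_\ell-T_m)-e_\ell\ \le\ P_\ell-T_\ell\ \le\ \tfrac18(T_\ell-T_m)+e_\ell .$$

**Proof.** Call a run of $\tau^\ell$ *free* if it contains no index of $Q_m$. Every other run meets exactly one run of $\tau^m$, its *parent*. The first and last children of a parent are *outer*, and the rest are *inner*. Let $I$ be the number of inner runs, and $I'\le I$ the number of turning inner runs. We show that
$$T_\ell-T_m\ge I+I'. \tag{2}$$

For each run of $\tau^m$, add to $Q_m$ all indices of $Q_\ell$ between the first and last index of that run. The resulting set is contained in $Q_\ell$. A run of value $v$ becomes a string that begins and ends with $v$. If the run has one child, this string is constant, and it is turning exactly when the run was.

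Suppose the run has $b\ge2$ children. Between any two consecutive children there is an entry different from $v$, and hence a turning run of value different from $v$. The $b-2$ inner children appear in the string together with their neighbors, so those that are turning in $\tau^\ell$ are turning here too. At most one turning run was lost. The net gain is at least $b-2$ plus the number of turning inner children, which proves (2).

Let $e_\ell=\frac98\sum\omega(R)$, where the sum is over the free and outer runs of $\tau^\ell$. Runs longer than $W$ have $\omega(R)=1$, so Claim 4.2 gives
$$-I'-I/8-e_\ell\le P_\ell-T_\ell\le I/8+e_\ell .$$
By (2), $I'\le(T_\ell-T_m)/2$ and $I\le T_\ell-T_m$. This gives the stated inequalities.

It remains to bound $\sum_\ell2^\ell e_\ell$. A free run has fewer than $2^{m-\ell+1}\le\sqrt W$ entries. Free runs therefore contribute at most $N_\ell W^{-3/2}$ to $\sum\omega(R)$ at level $\ell$. After weighting by $2^\ell$ and summing over levels, they contribute at most $gnW^{-3/2}\le n/W$.

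Now fix a parent with $t$ entries, and let $y=3t2^m/W$. Each of its children has at most $(t+2)2^{m-\ell}\le yW/2^\ell$ entries. Over all levels, its outer children contribute at most
$$2\sum_\ell2^\ell\min\{1,y^2/4^\ell\}\le8y=24\,t\,2^m/W .$$
Summing over parents gives at most $24n/W$. Finally, $\frac98\cdot25\le30$. ◁

### 4.2 Probabilistic claims: estimating the number of turns

Expectations of $T_\ell$ and $P_\ell$ are taken over a random hierarchy. The first claim will be applied at coarse levels.

▷ **Claim 4.4.** Suppose that $N=N_\ell\ge3W^8$. Then $|P_\ell-\mathbb E P_\ell|\le N/W^2$ with probability at least $1-1/W$. Moreover, from a sample of rate $\mathrm{poly}(W)N^{1-1/D}$ one can compute $\widehat P_\ell$ such that $|\widehat P_\ell-\mathbb E P_\ell|\le N/W^2$ with probability at least $1-2/W$.

**Proof.** Each $f_i$ is independent of all but at most $3W$ of the $f_j$. Hence $\mathrm{Var}[P_\ell]\le3W^3N$, and Chebyshev's inequality gives the first statement.

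Let $\rho=9W^2N^{-1/D}$. If $\rho\le1/2$, reveal each entry with probability $\rho$, which takes rate at most $4\rho N$. In the expansion from Claim 4.2, replace each function of $t\le D$ entries by its value divided by $\rho^t$ if those entries are all revealed, and by 0 otherwise. This gives unbiased estimators $\widehat f_i$. By the triangle inequality in $L_2$, we have $\mathbb E[\widehat f_i^{\,2}]\le(3W/\rho)^D$. Their sum $\widehat P_\ell$ therefore has variance at most
$$3WN(3W/\rho)^D=3WN^2/(3W)^D\le N^2/W^5,$$
and Chebyshev's inequality applies again.

If $\rho>1/2$, then $N^{1/D}<18W^2$ and $\ln N=O(D\log W)$. The rate $2N\ln(NW)$ is then within the stated bound. It reveals all entries with probability at least $1-1/W$, in which case we evaluate $P$ exactly. ◁

The second claim will be applied at fine levels.

▷ **Claim 4.5.** There is a constant $C_1$ such that the following holds for $0<\gamma<1$ and $N=N_\ell\ge C_1k/\gamma^4$. There is a test of rate $O(\gamma^{-3}(\sqrt N+(kN)^{1/3}))$ that accepts if $\sigma$ is $k$-modal and rejects if $\mathbb E T_\ell\ge\gamma N$, each with probability at least $1-\gamma$.

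**Proof.** Let $M=\lfloor\gamma^3N/(C_2k)\rfloor$ for a large constant $C_2\ge48$, and let $C_1=16C_2$. Then $8/\gamma\le M\le\gamma N/(48k)$. Cut $\tau=\tau^\ell$ into $K=\lfloor N/M\rfloor\le\gamma N/8$ blocks of $M$ entries and a remainder.

Consider triples consisting of a pair $(i,i+1)$ inside a block $b\in\{2,\dots,K-1\}$ and a position $j$ in block $b-1$ or $b+1$. Call a triple *bad* if $\tau$ is not monotone on it. Let $V$ be the number of bad triples divided by $M$.

Suppose that $\sigma$ is $k$-modal. If block $b$ has a bad triple, then the union of blocks $b-1,b,b+1$ contains a turning run of $\tau$. This happens for at most $3k$ values of $b$, so $V\le6kM\le\gamma N/8$.

For a general $\sigma$, take a descent $(i,i+1)$ and an ascent $(i',i'+1)$ in block $b$. Suppose that some $j$ in block $b-1$ and some $j'$ in block $b+1$ form bad triples with neither of them. Then
$$\tau_i\le\tau_j\le\tau_{i'}<\tau_{i'+1}\le\tau_{j'}\le\tau_{i+1}<\tau_i,$$
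which is impossible. So at least $M$ bad triples use one of these two pairs. A block with $\alpha$ ascents and $\beta$ descents thus contributes at least $\min\{\alpha,\beta\}$ to $V$, and it has at most $2\min\{\alpha,\beta\}$ sign changes. The two end pieces have at most $3M$ signs. Observation 3.1 now gives $T(\tau)\le2V+3M+2K$. Consequently, $\mathbb ET_\ell\ge\gamma N$ implies $\mathbb EV\ge\gamma N/4$.

It suffices to estimate $\mathbb EV$ to within $\gamma N/16$. Take two samples of rate $s$. The first reveals each entry of $\tau$ with probability $\rho$, where $1/\rho\le1+2N/s$. The second hits the part of $[n]$ underlying each block with probability $\rho'$, where $1/\rho'\le1+2N/(sM)$. In each block that it hits, choose a uniform hit as a *witness*.

Let $Z_b$ be the number of bad triples formed by a revealed pair in block $b$ and a witness in an adjacent block, divided by $\rho^2\rho'$. Then $\mathbb E\sum_bZ_b=\mathbb EV$. The number of revealed pairs in a block has second moment at most $M^2\rho^4+3M\rho^2$. The number of adjacent witnesses is independent of it and has second moment at most $4\rho'$. Hence $\mathbb EZ_b^2\le4(M^2+3M/\rho^2)/\rho'$. Since $Z_b$ and $Z_{b'}$ are independent unless $b'\in\{b,b\pm2\}$,
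$$\frac{\mathrm{Var}[\sum_bZ_b]}{N^2}\le\frac{12(M+3\rho^{-2})}{N\rho'}=O\left(\frac MN+\frac1s+\frac N{s^2}+\frac{N^2}{s^3M}\right).$$
We have $M/N\le\gamma^3/C_2$ and $N/M\le2C_2k/\gamma^3$. Choose $C_2$ large, and then let $s$ be a large constant times $\gamma^{-3}(\sqrt N+(kN)^{1/3})$. The ratio above is then at most $\gamma^3/256$, and Chebyshev's inequality completes the proof. ◁

### 4.3 Wrapping things up

**Proof of Theorem 1.1.** We construct a tester with error at most $1/10$. If $k\ge n$, it accepts. If $k<3W^8$, it runs a constant number of copies of the tester of [16, Theorem 1.3], which uses $O(\sqrt{kn/\epsilon})=\mathrm{poly}(1/\epsilon)\sqrt n$ samples. Assume from now on that $3W^8\le k<n$.

*The levels.* Let $C_3$ be a constant that is large in terms of $C_1$. Let $\ell_0$ be the largest level with $N_{\ell_0}\ge C_3k/\epsilon^4$, or 0 if there is none. Let $\ell_1$ be the largest level with $N_{\ell_1}>k$. Levels below $\ell_0$ are *fine*, and levels in $[\ell_0,\ell_1]$ are *coarse*. Levels above $\ell_1$ have $T_\ell\le k$. Since $N_{\ell_0}\le3C_3k/\epsilon^4$, the number of coarse levels is at most $\log_2(6C_3/\epsilon^4)$. This is at most $8g$ if $C_0^4\ge6C_3$.

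*The tester.* It performs two steps.

1. At each fine level, it runs the test of Claim 4.5 with
$$\gamma_\ell=\frac{\epsilon}{1000\min\{\ell+1,\ \ell_0-\ell\}^{2}},$$
and rejects if that test rejects.
2. At each coarse level, it computes $\widehat P_\ell$ as in Claim 4.4. For a coarse level $m$, let $J(m)$ be the set of coarse levels in $(m-g,m]$. The tester rejects if, for some $m$,
$$\widehat Z_m=\sum_{\ell\in J(m)}2^\ell\left(\frac{\widehat P_\ell+\widehat P_m}2-k\right)>\frac{\epsilon n}{10^4}.$$

Otherwise it accepts. Claim 4.5 applies in Step 1 because $N_\ell\ge2^{\ell_0-\ell}C_3k/\epsilon^4$, whereas $\gamma_\ell^{-4}=O((\ell_0-\ell)^8/\epsilon^4)$. Also, $\sum_\ell\gamma_\ell\le\epsilon/300$.

*The sample size.* Since $\gamma_\ell^{-3}=O((\ell+1)^6/\epsilon^3)$ and $N_\ell\le n/2^\ell$, Step 1 has total rate $O(\epsilon^{-3}(\sqrt n+(kn)^{1/3}))$. Step 2 has total rate $\mathrm{poly}(1/\epsilon)k^{1-1/D}$, and $D=O(1/\sqrt\epsilon)$.

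*Correctness.* With probability at least $0.98$, no test in Step 1 errs and all the estimates in Step 2 satisfy the bound in Claim 4.4. Assume that this happens.

Call a hierarchy *typical* if $|P_\ell-\mathbb EP_\ell|\le N_\ell/W^2$ at every coarse level. A random hierarchy is typical with probability at least $0.99$. The hierarchy is used only in the analysis. For a typical hierarchy, replacing each $\widehat P_\ell$ by $P_\ell$ changes $\widehat Z_m$ by at most $2gn/W^2\le n/W$.

Apply Claim 4.3, and write $\Delta_\ell=T_\ell-T_m\ge0$. It gives
$$T_m+\tfrac3{16}\Delta_\ell-\tfrac12(e_\ell+e_m)\ \le\ \frac{P_\ell+P_m}2\ \le\ T_\ell+\tfrac12(e_\ell+e_m).$$
Since $\frac12\sum_\ell2^\ell(e_\ell+e_m)\le45n/W$, every typical hierarchy satisfies
$$\sum_{\ell\in J(m)}2^\ell\left(T_m-k+\tfrac3{16}\Delta_\ell\right)-\frac{46n}W\ \le\ \widehat Z_m\ \le\ \sum_{\ell\in J(m)}2^\ell(T_\ell-k)+\frac{46n}W. \tag{3}$$

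If $\sigma$ is $k$-modal, then Step 1 does not reject. All $T_\ell$ are at most $k$, so $\widehat Z_m\le46n/W<\epsilon n/10^4$ for every $m$, and the tester accepts.

Now let $\sigma$ be $\epsilon$-far. If $\mathbb ET_\ell\ge\gamma_\ell N_\ell$ at some fine level, then Step 1 rejects. Otherwise, by Markov's inequality, $\sum_{\ell<\ell_0}2^\ell T_\ell\le\epsilon n/150$ with probability at least $1/2$. Fix a typical hierarchy with this property. By Claim 4.1,
$$\sum_{\ell\text{ coarse}}2^\ell(T_\ell-k)_+\ge\frac{\epsilon n}{56}-\frac{\epsilon n}{150}\ge\frac{\epsilon n}{90}.$$
Let $m^*$ be the largest level with $T_{m^*}>k$. Then $T_\ell>k$ for all $\ell\le m^*$. At most eight sets $J(m^*),J(m^*-g),\dots$ partition $[\ell_0,m^*]$. For one of them, say $J(m)$, we have $T_m>k$ and $\sum_{\ell\in J(m)}2^\ell(T_\ell-k)\ge\epsilon n/720$. By (3),
$$\widehat Z_m\ge\frac3{16}\cdot\frac{\epsilon n}{720}-\frac{46n}W>\frac{\epsilon n}{10^4},$$
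so the tester rejects. ◀

## 5 The upper bounds for distinct values and for few values

**Proof of Theorem 1.3, Item 1.** If the entries are distinct, then $T(\tau)=\sum_i\mathbf 1[\xi_i\xi_{i+1}=-1]$. We use $P=T$ in Section 4, so Claim 4.3 holds with $e_\ell=0$. Each summand depends on three entries. In the proof of Claim 4.4 we can therefore take $\rho=9W^2N^{-1/3}$, which gives variance at most $5N\rho^{-3}\le N^2/W^5$. The case $\rho>1/2$ is handled as before. Step 2 now has rate $\mathrm{poly}(1/\epsilon)k^{2/3}$, and $k^{2/3}\le(kn)^{1/3}$. ◀

**Proof of Theorem 1.3, Item 2.** Let $h=\lfloor\epsilon^2n/(C_4rk)\rfloor$ for a large constant $C_4$. If $h=0$, then $n=O(rk/\epsilon^2)$ and we apply Theorem 1.1. Otherwise, cut $[n]$ into $n'=\lfloor n/h\rfloor=\Theta(C_4rk/\epsilon^2)$ cells of length $h$ and a remainder.

Let $\beta$ be the probability that two independent uniform indices of a uniform cell have different values. A $k$-modal sequence with at most $r$ values changes value at most $(r-1)(k+1)$ times, so it has $\beta\le\epsilon/200$.

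Take two samples, each hitting every cell with probability $\rho$. In each cell hit by both, compare one uniform hit from each. The number of disagreements divided by $n'\rho^2$ is an unbiased estimator of $\beta$, with variance at most $1/(n'\rho^2)$. Rate $O(\sqrt{n'}/\epsilon)$ therefore distinguishes $\beta\le\epsilon/200$ from $\beta>\epsilon/100$ with probability $0.99$. We reject if the second case is indicated.

Let $\tau$ be the sequence of length $n'$ obtained by keeping a uniform entry of each cell. We simulate samples from $\tau$ using fresh samples from $\sigma$: ignore the remainder, and always answer with the first value seen in the sampled cell. We run the tester of Theorem 1.1 on $\tau$ with distance parameter $\epsilon/2$.

If $\sigma$ is $k$-modal, then so is $\tau$. Suppose that $\sigma$ is $\epsilon$-far and $\beta\le\epsilon/100$. By Markov's inequality, with probability at least $9/10$ at most $\epsilon n/10$ entries differ from the entry kept in their cell. In that case $\tau$ is $(\epsilon/2)$-far. Otherwise, stretching a repair of $\tau$ would repair $\sigma$ with at most $\epsilon n/2+\epsilon n/10+h\le\epsilon n$ changes.

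The total error is less than $1/3$. In both cases Theorem 1.1 is applied to a sequence of length $O(rk/\epsilon^2)$. This gives the stated bound, after decreasing $c$ so that $1-c\sqrt\epsilon\ge2/3$. ◀

## A Basic facts

▶ **Fact A.1** (Chebyshev polynomials). *We have $|\mathrm{Ch}_t|\le1$ on $[-1,1]$, $\mathrm{Ch}_t(1)=1$, and $\mathrm{Ch}_t'(1)=t^2$. For $y\ge0$, we have $\mathrm{Ch}_t(1+y)\ge\frac12(1+\sqrt{2y})^t$.*

The next fact is the linear programming dual (see [5]) of the theorem that AND on $q$ bits has approximate degree $\Omega(\sqrt q)$ [13].

▶ **Fact A.2** (Bounded indistinguishability). *There is a constant $c_0>0$ such that for every $q\ge1$ there are distributions $\mu_0,\mu_1$ on $\{0,1\}^q$ that have equal marginals on every set of at most $c_0\sqrt q$ coordinates and satisfy $\mu_1(1^q)-\mu_0(1^q)\ge1/2$.*

## B The lower bounds

Since $k\le n/8$, a sequence whose signs alternate throughout is $\epsilon$-far, by Observation 3.1. Thus at least one sample is always needed. In each proof we give two distributions on sequences. Each is $k$-modal or $\epsilon$-far, respectively, with probability at least $0.99$. We then show that the tester's views are within total variation distance $1/10$.

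**Proof of Theorem 1.2, Item 1.** We may assume that $n\ge12$. Group the indices into pairs $(2i-1,2i)$; if $n$ is odd, construct a sequence of length $n+1$ and delete its last entry. Split the pairs into $K=\lfloor k/2\rfloor+1$ consecutive blocks whose sizes differ by at most one pair.

Let $\eta<1/2$ be small and $\Lambda$ large. For each block, independently choose a uniform direction $\delta\in\{-1,1\}$ and a uniform offset $U\in[0,\Lambda]$. For each pair $i$ in the block, independently choose a uniform $X_i\in[0,1]$, and set
$$\sigma_{2i-1}=U+2\delta i+X_i,\qquad\sigma_{2i}=\sigma_{2i-1}+\delta'\eta .$$
Here $\delta'=\delta$ in the first distribution and $\delta'=-\delta$ in the second. The entries are almost surely distinct.

In the first distribution each block is monotone, so $T(\sigma)\le2(K-1)\le k$. In the second, the signs alternate within each block, so $T(\sigma)\ge n-1-2K\ge n-k-3$. Hence $\mathrm{Del}_k(\sigma)\ge(n-2k-3)/2\ge n/4>\epsilon n$.

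Let $E$ be the event that the $s$ samples include both indices of some pair and a third index in the same block. By a union bound,
$$\Pr[E]=O\left(\min\left\{\frac{s^2}n,\ \frac{s^3}{nK}\right\}\right).$$
This is at most $1/20$ if $s$ is a small enough constant times $\sqrt n+(kn)^{1/3}$.

Fix sampled indices for which $E$ fails, and consider one block. If no complete pair is sampled in it, then reversing $\delta'$ has the effect of shifting at most $s$ of the variables $X_i$ by $2\eta$. This changes the law of the observations by $O(s\eta)$ in total variation. Otherwise the block shows only one pair, with values $(Y,Y+\delta'\eta)$. Given $\delta$, the law of $Y$ is within $O(n/\Lambda)$ of the law of $U+X_i$, and $\delta'$ is uniform under both distributions. Blocks are independent, so for small enough $\eta$ and large enough $\Lambda$ the two conditional views are within $1/20$. ◀

**Proof of Theorem 1.2, Item 2.** Let $q=\lfloor1/(400\epsilon)\rfloor$ and $d=\lfloor c_0\sqrt q\rfloor$. If $d=0$ or $k<10^5q^3$, then the claimed bound is at most 1 for a large enough $C$. Assume otherwise, and let $G=\lfloor k/(4q)\rfloor\ge k/(8q)$.

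For $x\in\{0,1\}^q$, define the gadget
$$\Gamma(x)=2,1,x_1,1,x_2,\dots,1,x_q,1 .$$
Call a turning run a *valley* if its neighbors are larger. When followed by a 2, the gadget has exactly $v(x)=z(x)+\mathbf 1[x=1^q]$ valleys, where $z(x)$ is the number of zeros in $x$. Note that $1\le v(x)\le q$.

Take $\mu_0,\mu_1$ from Fact A.2, and let $a=\mathbb E_{\mu_0}v$. Since $d\ge1$, the mean of $z$ is the same under both distributions. Therefore $\mathbb E_{\mu_1}v\ge a+1/2$.

For $b\in\{0,1\}$, form a word $w$ by concatenating $G$ independent gadgets drawn from $\mu_b$, then
$$F=\lfloor k/2-G(a+1/8)\rfloor\ge0$$
copies of $2,0$, and a final 2. Its length is at most $3k$. Let $Y$ be the total number of valleys in the gadgets. Since $w$ begins and ends with its largest value, $T(w)=2(Y+F)-1$. Obtain $\sigma$ by repeating each symbol $h=\lfloor n/(3k)\rfloor\ge n/(6k)$ times and padding with 2s.

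By Chebyshev's inequality, $|Y-\mathbb EY|\le G/8$ except with probability $64q^2/G\le1/100$. Suppose that this holds. If $b=0$, then $T(\sigma)=T(w)<k$. If $b=1$, then $T(w)\ge k+G/2-3\ge k+G/4$. The sequence $\sigma$ contains $h$ disjoint copies of $w$ as subsequences, and by Observation 3.1 each copy needs at least $G/8$ deletions. Thus
$$\mathrm{Del}_k(\sigma)\ge\frac{hG}8\ge\frac n{384q}>\epsilon n .$$

Finally, each stretched gadget occupies at most a $1/G$ fraction of $[n]$. The probability that one of them receives more than $d$ of the $s$ samples is at most $s^{d+1}/G^d$. This is at most $1/100$ when $s\le G^{1-1/(d+1)}/10$. For any choice of sampled indices with at most $d$ in each gadget, the two views are identically distributed, by Fact A.2. Since $G\ge50\epsilon k$ and $1/(d+1)=O(\sqrt\epsilon)$, the tester needs at least $\epsilon k^{1-O(\sqrt\epsilon)}$ samples. ◀
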